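# Point forecasts for individualized surgery scheduling: constant-factor optimality under an i.i.d. case mix

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized surgery scheduling predicts a duration distribution for each patient and passes all of a day's distributions to a stochastic program. A simpler practice books each case from one planned time that ignores the other cases. We bound what this practice must lose. Our setting is one room with a given case order, linear costs, and cases drawn independently from a common population. Idle time is priced, and there is no hard closing time.

We book each case for an asymmetric Huber regression forecast plus a common buffer. When waiting, idle time and overtime have equal cost rates, this rule costs at most 12/5 times the joint optimum that knows every patient's true distribution. The bound holds for every number of cases and every population with finite mean duration. More generally, if overtime has the highest rate, the factor is bounded in terms of the overtime-to-idle ratio alone. For long days and finite variance, an explicit per-case rule matches any schedule within a factor 1+ε in idle time and 1+1/ε in waiting. The order 1/ε is necessary. By contrast, booking a fixed quantile, or a mean plus a multiple of the standard deviation, can lose a factor of order n^{1/3} on n cases, even with an optimized buffer.

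**Keywords** Surgery scheduling · Individualized learning · Stochastic optimization · Huber regression · Approximation guarantees

## 1 Introduction

Patient records make it possible to predict an entire duration distribution for each surgical case. Dean et al. [8] obtain such distributions from quantile regression forests (QRF) [15] and use them in stochastic and robust versions of the classical start-time problem [9]. Their reason for going beyond point estimates is that delays propagate, so the best allowance for one case depends on the uncertainty of all the others. The hospital they study assigns each case a single planned time, based on a median of similar cases.

This contrast raises two questions. How much of the value of individualization requires full distributions and joint optimization? If only one number per patient can be booked, which number should it be?

For a single case, quantile regression is exactly optimal [3]. For many cases, the guarantees in [4, 8] concern consistency of the jointly optimized decision. One well-chosen scenario can reproduce the solution of a two-stage linear program [10], but that scenario depends on all patients together. Constant allowances are asymptotically optimal for identical patients [17], a setting also studied in fluid and diffusion limits [2]. For heterogeneous patients, Charnetski [6] proposed the mean plus a multiple of the standard deviation. De Kemp et al. [7] proved constant-factor bounds for this rule, combined with sequencing by variance, under assumptions on the distributions' shapes. Robust models also yield allowances and buffers [5, 16], for different objectives. To our knowledge, no earlier result compares a per-case rule with the joint optimum uniformly over heterogeneous distributions.

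We give such a comparison for independent, identically distributed (i.i.d.) case records. Patients may have entirely different conditional duration distributions, and the competing schedule sees all of them in advance.

Our first result reduces scheduling, up to a constant factor, to one convex regression on individual records. The fitted value gives the booking rule, and the minimum loss determines the optimal scheduling cost. The factor is at most 12/5 for equal cost rates (Theorem 1).

Our second result is a converse to Kingman's waiting-time bound [12] for long days and finite variance. A rule that equalizes expected overrun across patients has mean wait at most $A$ and long-run idle time $I_A$ per case. Every schedule with long-run idle time $e$ and wait $w$ per case satisfies

$$\frac{e}{I_A}+\frac{w}{A}\ge 1$$

(Theorem 2). This gives a long-run factor of 2. Neither coefficient in the inequality can be reduced, and no per-case rule can guarantee a factor below $(1+\sqrt3)/2$ (Theorem 3). Conventional forecasts admit no constant factor (Theorem 4).

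Our upper bounds adapt Kingman's variance argument, and our regression is an asymmetric form of Huber's joint estimation of location and scale [11]. The main step is the lower bound on all schedules. It starts from the usual dual of the waiting-time recursion [8, 13] and rations dual capacity among patients, in the spirit of Alaei's online rounding [1]. The example in Theorem 3 is a discrete analogue of the Poisson acknowledgment problem, where Mari et al. [14] compare immediate and periodic service with the offline optimum.

Section 2 sets out the model and Section 3 the forecasts. Section 4 states the guarantees, Section 5 their limits, and Section 6 concludes. Proofs are in Appendix A.

## 2 The surgery booking model

A room performs $n$ cases in a given order. Case $i$ has features $\xi_i$ and duration $z_i\ge0$. The records $(\xi_i,z_i)$ are i.i.d. copies of $(\xi,z)$, whose law we call the *case mix*. We assume $E[z]<\infty$ and exclude the trivial case in which $z$ is a function of $\xi$. The conditional distribution of $z$ is $F(\cdot|\xi)$.

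Given allowances $X=(x_1,\dots,x_n)$, the waiting and idle times satisfy $w_1=0$ and

$$w_{i+1}=(w_i+z_i-x_i)^+,\qquad e_i=(x_i-w_i-z_i)^+,\qquad i=1,\dots,n. \tag{1}$$

Overtime is $l=w_{n+1}$. With idle rate $\lambda>0$ and overtime rate $\phi\ge1$, the cost is

$$f(X,Z)=\sum_{i=2}^n w_i+\phi l+\lambda\sum_{i=1}^n e_i,\qquad C(X)=E[f(X,Z)]. \tag{2}$$

Two consequences of Eq. 1 are

$$z_i-x_i=w_{i+1}-w_i-e_i,\qquad \sum_{i=1}^n e_i=\sum_{i=1}^n(x_i-z_i)+l. \tag{3}$$

Thus Eq. 2 is, up to a constant, the objective of [8] with overtime rate $\phi+\lambda$ and the closing-time constraint $\sum_i x_i\le T$ priced at $\lambda$.

A *schedule* is any measurable map from $\Xi=(\xi_1,\dots,\xi_n)$ to nonnegative allowances. Let $C^*$ be the infimum of $C(X)$ over all schedules. This benchmark may use the true case mix and unlimited computation. It is at least as good as any stochastic or robust schedule computed from the features and independent historical data, with or without a closing time set in advance.

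A *per-case rule* is a schedule of the form $x_i=x(\xi_i)$, and we write its cost as $C(x)$. It uses neither the position of the case nor the other patients' features.

## 3 Conditional distributions and Huber forecasts

One unit of delay that arises in case $i$ and is never absorbed costs $H_i=\phi+n-i$. The average of these numbers is $H=\phi+(n-1)/2$. For a scale $s\ge0$, define

$$\ell_s(u)=\max_{-\lambda\le r\le H}\Big\{ru-\frac{sr^2}{2}\Big\}. \tag{4}$$

At $s=0$ this is the loss of quantile regression. For $s>0$ it equals $u^2/(2s)$ on $[-\lambda s,Hs]$ and is linear outside, with derivative $\psi_s(u)=\min\{\max\{u/s,-\lambda\},H\}$.

For an integrable forecast $g(\xi)$, our regression objective is

$$S(g,s)=n\big\{E[\ell_s(z-g(\xi))]+\gamma\lambda s\big\},\qquad \gamma=1+\frac{(\lambda+\phi-1)^2}{2\lambda(n+1)}. \tag{5}$$

It is jointly convex in $(g,s)$ and involves only one record at a time.

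For $s>0$, let $g_s(\xi)$ be the largest root $t$ of

$$\int\psi_s(z-t)\,dF(z|\xi)=0. \tag{6}$$

Let $g_0(\xi)$ be the conditional quantile at level $H/(H+\lambda)$. Each $g_s$ is nonnegative and minimizes $S(\cdot,s)$. With a QRF in place of $F$, Eq. 6 is a one-dimensional equation in the forest weights.

We call $g$ *centered at* $s$ if $s=0$ or $E[\psi_s(z-g(\xi))]=0$. In particular, $g_s$ is centered at $s$. A *score* is a bounded function $r=r(\xi,z)$ with $E[r|\xi]=0$.

**Lemma 1** *The objective $S$ attains its minimum $S^*$ at a pair $(g_{s^*},s^*)$, and*

$$S^*\le n\sup\big\{E[rz]:\ r\text{ a score},\ -\lambda\le r\le H,\ E[r^2]\le2\gamma\lambda\big\}. \tag{7}$$

Appendix A.1 proves Lemma 1.

## 4 Individualized booking under uncertainty

We treat days of any length in Section 4.1, long days in Section 4.2, and estimated forecasts in Section 4.3.

### 4.1 Days of any length

The *Huber rule* books each case for its forecast plus the common scale:

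$$x^*(\xi)=g_{s^*}(\xi)+s^*.$$

The regression objective bounds the cost of every rule of this kind.

**Proposition 1** *If $g$ is centered at $s$, then $C(g+s)\le S(g,s)$.*

Conversely, any score with a small second moment bounds the cost of every schedule from below.

**Proposition 2** *Let $0<\kappa\le1$ and $B>0$, and let $r$ be a score with $-\lambda\le r\le B$ and $E[r^2]\le2\lambda\kappa$. Put $\theta_i=\min\{1,H_i/B\}$. Every schedule satisfies*

$$C(X)\ge\frac{E[rz]}{1+\kappa}\sum_{i:\,H_i\ge\lambda/\kappa}\theta_i(1+\kappa-\kappa\theta_i). \tag{8}$$

The proofs are in Appendices A.2 and A.3. The difficulty in Proposition 2 is that the second moment is controlled only on average over patients. A joint schedule sees where risky patients cluster and can let them share slack. We therefore construct dual prices that are feasible for every list of patients, and show that they lose little on an average list.

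**Theorem 1** *Suppose $\phi\ge\max\{1,\lambda\}$. For every $n$ and every case mix with finite mean duration,*

$$C^*\le C(x^*)\le S^*\le K\,C^*,\qquad K=\min\Big\{\frac{12(n+1)}{5n+7}\sqrt\gamma,\ \ 3\Big(1+\frac\phi\lambda\Big)\Big\}. \tag{9}$$

*If $\lambda\le\phi=1$, and in particular for equal cost rates, then $K\le(12n+15)/(5n+7)<12/5$.*

Appendix A.4 proves Theorem 1.

The theorem applies to any choice of features, from none at all to the full medical record. For each choice, $S^*$ gives the best achievable scheduling cost within the factor $K$. It therefore measures the value of individualization without solving a scheduling problem.

### 4.2 The trade-off between idle time and waiting

A hospital may prefer to set a waiting target $A>0$ instead of cost rates. Assume in this subsection that $E[z^2]<\infty$. Let $b_A(\xi)$ be the unique level at which the patient's expected overrun equals $A$:

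$$E\big[(z-b_A(\xi))^+\,\big|\,\xi\big]=A. \tag{10}$$

Put $V_A=\operatorname{Var}\big((z-b_A(\xi))^+\big)$, which is positive and at most $\operatorname{Var}(z)$. The *equal-overrun rule* and its mean slack are

$$x_A(\xi)=b_A(\xi)+A+\frac{V_A}{2A},\qquad I_A=E[x_A(\xi)-z]=E[(b_A(\xi)-z)^+]+\frac{V_A}{2A}. \tag{11}$$

Here $b_A+A=E[\max\{z,b_A\}|\xi]\ge0$ is the Huber forecast with $\lambda s=A$ and no upper clipping. For example, an exponential duration with mean $\mu\ge A$ has $b_A=\mu\log(\mu/A)$. This is its quantile at level $1-A/\mu$, so the level itself is individualized.

For a schedule on $n$ cases, write $\bar e=n^{-1}E\sum_{i=1}^ne_i$ and $\bar w=n^{-1}E\sum_{i=2}^{n+1}w_i$.

**Theorem 2** *Let $E[z^2]<\infty$ and $A>0$.*

*(a) Under $x_A$, we have $E[w_i]\le A$ for all $i\le n+1$, and $I_A\le\bar e\le I_A+A/n$.*

*(b) There are numbers $\delta_n\to0$, depending only on the case mix and $A$, such that every schedule on $n$ cases satisfies*

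$$\frac{\bar e}{I_A}+\frac{\bar w}{A}\ge1-\delta_n. \tag{12}$$

*If $z\le z_{\max}$, one may take $\delta_n=n^{-1}\max\{z_{\max}/I_A,\ 2A^2/V_A\}$.*

**Corollary 1** *Let $E[z^2]<\infty$.*

*(a) Suppose a sequence of schedules has $(\bar e,\bar w)\to(e,w)$ as $n\to\infty$, with $0<w<\infty$. For every $\varepsilon>0$, the target $A=(1+1/\varepsilon)w$ gives $I_A\le(1+\varepsilon)e$.*

*(b) For all $\lambda>0$ and $\phi\ge1$,*

$$\inf_{A>0}\ \limsup_{n\to\infty}\frac{C(x_A)}n\le\inf_{A>0}(A+\lambda I_A)\le2\liminf_{n\to\infty}\frac{C^*}n.$$

Appendix A.5 proves both statements. The factor $1+\varepsilon$ multiplies idle time only, not the total booked time.

### 4.3 Estimated forecasts

The guarantee extends to imperfect forecasts without assuming a correctly specified model. Fitted objects below are held fixed, and expectations refer to new cases.

**Corollary 2** *Under the assumptions of Theorem 1, the following hold.*

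*(a) For any integrable $g\ge0$ and any $s\ge0$, there is a constant $t$ such that $\tilde g=(g+t)^+$ is centered at $s$ and*

$$C(\tilde g+s)\le K\,C^*+\big(S(g,s)-S^*\big).$$

*(b) For any integrable $g$, every schedule of the form $x_i=g(\xi_i)+t_i$ with constants $t_i$ costs at least $K^{-1}\inf_{t,s}S(g+t,s)$.*

*(c) Let $\hat F(\cdot|\xi)$ be estimated distributions on $[0,\infty)$ with $\Delta=E\int|\hat F(u|\xi)-F(u|\xi)|\,du<\infty$. The Huber rule $\hat x$ computed from $\hat F$ and the feature distribution satisfies $C(\hat x)\le K\,C^*+2nH\Delta$.*

Appendix A.6 proves Corollary 2. Part (a) turns an excess-risk bound for any regression method into a scheduling bound. Part (b) shows that a forecast with large Huber loss cannot be repaired by position-specific buffers. Part (c) applies to a QRF. For bounded durations, the distributional consistency used in [8] makes $\Delta$ vanish in probability.

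## 5 Worst-case study

### 5.1 The value of joint optimization

Some loss is unavoidable, even with two patient types.

**Theorem 3** *Each of the following is witnessed by case mixes with two patient types and bounded durations.*

*(a) For any $\lambda>0$, $\phi\ge1$ and $c<(1+\sqrt3)/2$, there is a case mix on which, for all large $n$, every per-case rule costs at least $c\,C^*$.*

*(b) For any $\varepsilon>0$ and $c<1/(2\varepsilon)$, there are a case mix and schedules with long-run averages $e,w>0$ such that every per-case rule with long-run idle time at most $(1+\varepsilon)e$ has long-run wait at least $cw$.*

*(c) Theorem 2(b) becomes false if either term on the left of Eq. 12 is multiplied by a constant smaller than one.*

Appendix A.7 proves Theorem 3. Together with Corollary 1, it identifies when joint optimization matters on long days. If no additional idle time is allowed, its advantage in waiting can be unbounded. If a fraction $\varepsilon\le1$ more is allowed, its worst-case advantage is of order $1/\varepsilon$.

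### 5.2 Quantiles and other conventional forecasts

Call a statistic $Q$ of a distribution *equivariant* if $Q(a+\sigma Y)=a+\sigma Q(Y)$ for all real $a$ and $\sigma\ge0$. Examples are the mean, every fixed quantile, conditional value-at-risk, and the mean plus a multiple of the standard deviation.

**Theorem 4** *Let $\lambda=\phi=1$ and $n\ge12$. There is a case mix with three patient types on which every rule $x(\xi)=Q(F(\cdot|\xi))+c$, with $Q$ equivariant and $c$ constant, costs at least $n^{1/3}C^*/150$. This holds even if $Q$ and $c$ are optimized for that case mix.*

Appendix A.8 proves Theorem 4. The Huber rule escapes this bound because it compares each patient's uncertainty with one scale shared by the whole population.

## 6 Conclusion

For an i.i.d. case mix and the cost rates of Theorem 1, one number per patient achieves a constant-factor approximation to fully individualized joint optimization. That number comes from a convex regression, and it cannot in general be replaced by a fixed quantile plus a buffer. On long days with finite variance, it suffices to equalize expected overrun across patients and add a common buffer.

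These are worst-case guarantees, and we have not tested the rules on hospital data. The comparison does not cover schedules that reorder patients or revise start times during the day. A per-case rule also need not fit a prescribed closing time. The best long-run factor for per-case rules lies between $(1+\sqrt3)/2$ and 2, and its exact value remains open.

## A: Proofs

### A.1: Proof of Lemma 1

Let $R(s)=\inf_gE[\ell_s(z-g(\xi))]$, which is attained by $g_s$. The function $R$ is finite and nonnegative. By Eq. 4 it is convex and Lipschitz on $[0,\infty)$. Hence $R(s)+\gamma\lambda s$ has a minimizer $s^*$.

For $s>0$, Eq. 6 shows that $r_s=\psi_s(z-g_s(\xi))$ is a score. It attains the maximum in Eq. 4, so

$$R(s)=E[r_sz]-\tfrac s2E[r_s^2].$$

The differentiable function $s'\mapsto E[\ell_{s'}(z-g_s(\xi))]$ lies above the convex function $R$ and touches it at $s$. Therefore $R'(s)=-E[r_s^2]/2$.

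If $s^*>0$, then $E[r_{s^*}^2]=2\gamma\lambda$, and so $nE[r_{s^*}z]=S^*$. If $s^*=0$, then $R'(s)+\gamma\lambda\ge0$ for all $s>0$. Thus $E[r_s^2]\le2\gamma\lambda$, while $E[r_sz]\ge R(s)\to S^*/n$ as $s\downarrow0$. ∎

### A.2: Proof of Proposition 1

Write $z_i-g(\xi_i)=M_i-D_i+J_i$. Here $M_i$ is the residual clipped to $[-\lambda s,Hs]$, and $D_i,J_i\ge0$ are the parts removed below and above.

Each $w_j$ is nondecreasing and 1-Lipschitz in every earlier increment $z_i-x_i$. Total idle time equals $\max_{0\le k\le n}\sum_{i\le k}(x_i-z_i)$, so it is nonincreasing and 1-Lipschitz in every increment. Hence

$$f\le\tilde f+\sum_{i=1}^n(\lambda D_i+H_iJ_i), \tag{13}$$

where $\tilde f$ is the cost generated by the increments $M_i-s$. If $s=0$, then $\tilde f=0$ and the claim follows.

Let $s>0$. Then $E[M_i]=0$; put $\sigma^2=E[M_i^2]$. Let $\tilde w_i,\tilde e_i$ be the waiting and idle times in $\tilde f$, and put $\omega_i=E[\tilde w_i]$. We have $\tilde w_{i+1}-\tilde e_i=\tilde w_i+M_i-s$ and $\tilde w_{i+1}\tilde e_i=0$. Taking means and variances gives

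$$\operatorname{Var}(\tilde w_{i+1})+\operatorname{Var}(\tilde e_i)+2\omega_{i+1}(s+\omega_{i+1}-\omega_i)=\operatorname{Var}(\tilde w_i)+\sigma^2 .$$

With $\omega=\omega_{n+1}$, the Cauchy–Schwarz inequality gives

$$\sum_{i=1}^n2\omega_{i+1}(\omega_{i+1}-\omega_i)=\omega^2+\sum_{i=1}^n(\omega_{i+1}-\omega_i)^2\ge\frac{n+1}n\,\omega^2 .$$

Summing the variance identities therefore yields $2s\sum_{i=2}^{n+1}\omega_i\le n\sigma^2-(n+1)\omega^2/n$. By Eq. 3,

$$E[\tilde f]\le\frac{n\sigma^2}{2s}+n\lambda s+(\lambda+\phi-1)\omega-\frac{(n+1)\omega^2}{2ns}\le\frac{n\sigma^2}{2s}+n\gamma\lambda s,$$

where the last step maximizes over $\omega$. Since $\ell_s(z_i-g(\xi_i))=M_i^2/(2s)+\lambda D_i+HJ_i$, taking expectations in Eq. 13 finishes the proof. ∎

### A.3: Proof of Proposition 2

Write $E_\Xi$ for expectation conditional on all features, and $r_i=r(\xi_i,z_i)$. We first record a form of weak duality.

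**Lemma 2** *Let $r$ be a score. Let $m_i$ and $\alpha_i$ be bounded functions of the first $i-1$ records with $E_\Xi[m_i]=0$, and put $y_i=m_i+\alpha_ir_i$. Suppose that $y_i\ge-\lambda$ for all $i$, that $y_i-m_{i+1}\le1$ for $i<n$, and that $y_n\le\phi$. Then every schedule satisfies*

$$C(X)\ge E[rz]\sum_{i=1}^nE[\alpha_i].$$

*Proof.* Given $\Xi$, the durations are independent and the allowances are constants. The variables $w_i$ and $\alpha_i$ then depend only on earlier durations, so $E_\Xi[y_iw_i]=E_\Xi[m_iw_i]$. By Eq. 3,

$$E_\Xi\sum_iy_i(z_i-x_i)=E_\Xi\Big[\sum_{i<n}(y_i-m_{i+1})w_{i+1}+y_nl-\sum_iy_ie_i\Big]\le E_\Xi[f].$$

Also $E_\Xi[y_ix_i]=0$ and $E_\Xi[m_iz_i]=0$, so the left side equals $\sum_iE_\Xi[\alpha_ir_iz_i]$. Take expectations and use the independence of $\alpha_i$ from record $i$. ∎

We may assume $E[rz]\ge0$, since otherwise Eq. 8 is trivial.

**Step 1: construction of the prices.** We construct $m_i$ from the first $i-1$ records, and $d_i\in[0,1]$ from their features alone, so that

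$$-\lambda d_i\le m_i\le H_i,\qquad E_\Xi[m_i]=0. \tag{14}$$

Start with $m_1=d_1=0$. Given $m_i$ and $d_i$, set

$$\tau_i=\frac{H_i}{H_i+\lambda d_i},\qquad c_i=\min\Big\{1-d_i,\frac{\theta_i}{\tau_i}\Big\},\qquad \alpha_i=c_i\,\frac{H_i-m_i}{H_i+\lambda d_i},\qquad y_i=m_i+\alpha_ir_i .$$

By Eq. 14, we have $0\le\alpha_i\le c_i$, $E_\Xi[\alpha_i]=c_i\tau_i$ and $E_\Xi[y_i]=0$. Since $\alpha_i\le1-d_i$, we have $y_i\ge-\lambda$. Since

$$\alpha_iB\le\frac{\theta_iB}{H_i}(H_i-m_i)\le H_i-m_i,$$

we also have $y_i\le H_i$. In particular, $y_n\le\phi$.

For $i<n$, consider the continuous function $d\mapsto E_\Xi[\max\{y_i-1,-\lambda d\}]$. It is nonnegative at $d=0$. It is nonpositive at $d=1$, because $\max\{y_i-1,-\lambda\}\le y_i$. Let $d_{i+1}$ be its smallest zero in $[0,1]$, which is a measurable function of $\xi_1,\dots,\xi_i$. Set

$$m_{i+1}=\max\{y_i-1,-\lambda d_{i+1}\}.$$

Since $H_{i+1}=H_i-1>0$, Eq. 14 holds at $i+1$. All hypotheses of Lemma 2 are now satisfied.

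**Step 2: a variance budget.** For $i<n$, let $\pi_i=m_{i+1}-y_i+1\ge0$. Then $E_\Xi[\pi_i]=1$, and $m_{i+1}=-\lambda d_{i+1}$ whenever $\pi_i>0$. Expanding $y_i=m_{i+1}+(1-\pi_i)$ gives

$$E_\Xi[y_i^2]\ge E_\Xi[m_{i+1}^2]+2\lambda d_{i+1}.$$

On the other hand, independence of the records gives

$$E[y_i^2]=E[m_i^2]+E[\alpha_i^2]E[r^2]\le E[m_i^2]+2\lambda\kappa E[\alpha_i^2].$$

Summing over $i<n$ and using $m_1=d_1=0$, we obtain

$$\sum_{i=1}^nE[d_i]\le\kappa\sum_{i=1}^nE[\alpha_i^2]. \tag{15}$$

**Step 3: the total weight.** By Eq. 15 and $\alpha_i^2\le c_i\alpha_i$,

$$(1+\kappa)\sum_iE[\alpha_i]\ge\sum_iE\big[(1+\kappa)\alpha_i-\kappa\alpha_i^2+d_i\big]\ge\sum_iE[G_i],$$

where $G_i=c_i\tau_i(1+\kappa-\kappa c_i)+d_i\ge0$.

Fix $i$ with $H_i\ge\lambda/\kappa$ and drop the index. Then $1/\tau\le1+\kappa d$. If $c=1-d$, then

$$G=(1-d)\tau(1+\kappa d)+d\ge1\ge\theta(1+\kappa-\kappa\theta),$$

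because the last difference equals $(1-\theta)(1-\kappa\theta)$. If $c=\theta/\tau$, then $c\le\theta(1+\kappa d)$, and

$$G\ge\theta(1+\kappa-\kappa\theta)+(1-\kappa^2\theta^2)d\ge\theta(1+\kappa-\kappa\theta).$$

Lemma 2 now gives Eq. 8. ∎

### A.4: Proof of Theorem 1

Proposition 1 gives $C^*\le C(x^*)\le S^*$. By Lemma 1, it remains to show that $nE[rz]\le K\,C(X)$ for every schedule $X$ and every score $r$ in Eq. 7 with $E[rz]\ge0$.

**The first bound.** Apply Proposition 2 to $r/\sqrt\gamma$ with $\kappa=1$ and $B=H$. Every position enters the sum, since $H_i\ge\phi\ge\lambda$. The numbers $H_i$ are symmetric about $H\ge(n+1)/2$, so

$$\sum_i\theta_i(2-\theta_i)=n-\sum_i\frac{((H-H_i)^+)^2}{H^2}=n-\frac{n(n^2-1)}{24H^2}\ge\frac{n(5n+7)}{6(n+1)}.$$

This gives the first term of $K$. If $\lambda\le\phi=1$, then $\sqrt\gamma\le1+1/(4(n+1))$, which gives $(12n+15)/(5n+7)$.

**The second bound.** Put $q=1+\phi/\lambda\ge2$, so that $\gamma\le1+q^2\lambda/(2(n+1))$. If $\lambda\le2(n+1)$, then $\gamma\le5q^2/4$, and the first bound is already below $3q$.

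Otherwise, $|r|\le H\le q\lambda$ and

$$nE[r^2]\le2n\lambda+q^2\lambda^2\le\tfrac54q^2\lambda^2.$$

Let $\beta=2/(3q)$, and define

$$m_1=0,\qquad\alpha_i=\beta\,(1-|m_i|/\lambda),\qquad m_{i+1}=y_i=m_i+\alpha_ir_i .$$

Since $\beta|r|\le\lambda$, induction gives $|y_i|\le\lambda\le\phi$. Thus Lemma 2 applies. The increments of $m_i$ are orthogonal, so $E|m_i|\le\beta\sqrt{(i-1)E[r^2]}$. Using $\sum_{i\le n}\sqrt{i-1}\le\frac23n^{3/2}$, we find

$$\frac1n\sum_iE[\alpha_i]\ge\beta\Big(1-\frac{\sqrt5}{3}\beta q\Big)=\frac2{3q}\Big(1-\frac{2\sqrt5}9\Big)\ge\frac1{3q}.$$

This gives the second term of $K$. ∎

### A.5: Proofs of Theorem 2 and Corollary 1

We use Kingman's bound [12] in the following form. If Eq. 1 is driven by i.i.d. increments with mean $-a<0$ and variance $v<\infty$, then $E[w_i]\le v/(2a)$ for all $i$.

Let $O=(z-b_A(\xi))^+$. We have $z-x_A(\xi)\le O-A-V_A/(2A)$. The right side has mean $-V_A/(2A)$ and variance $V_A$. Monotonicity and Kingman's bound give $E[w_i]\le A$, and Eq. 3 completes part (a).

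For part (b), choose

$$\phi=1,\qquad\lambda=\frac A{I_A},\qquad\kappa=\frac{V_A}{2AI_A}\in(0,1],\qquad r=\frac{O-A}{I_A}.$$

Then $r\ge-\lambda$, $E[r|\xi]=0$ and $E[r^2]=2\lambda\kappa$. Conditioning on $\xi$ and using Eq. 11,

$$E[rz]=E[r(z-b_A)]=\frac{V_A+A\,E[(b_A-z)^+]}{I_A}=(1+\kappa)A .$$

For these rates, $C(X)/(nA)$ is the left side of Eq. 12.

If $z\le z_{\max}$, then $r\le B=z_{\max}/I_A$. Every position with $H_i=n-i+1\ge\max\{B,\lambda/\kappa\}$ contributes 1 to the sum in Eq. 8. Since $\lambda/\kappa=2A^2/V_A$, this gives the stated $\delta_n$.

In general, let $r^B=\min\{r,B\}-E[\min\{r,B\}|\xi]$ for $B>0$. This is a score with values in $[-\lambda,B+\lambda]$. Truncation does not increase conditional variance, so $E[(r^B)^2]\le2\lambda\kappa$. As $B\to\infty$, we have $r^B\to r$ in $L^2$, and hence $E[r^Bz]\to(1+\kappa)A$. For large $B$, Proposition 2 gives, uniformly over schedules,

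$$\frac{C(X)}{nA}\ge\frac{E[r^Bz]}{(1+\kappa)A}\Big(1-\frac{\max\{B+\lambda,\lambda/\kappa\}}n\Big).$$

Taking $B=\sqrt n$ proves part (b).

For Corollary 1(a), pass to the limit in Eq. 12 to get $e/I_A\ge1-w/A=1/(1+\varepsilon)$.

The first inequality of Corollary 1(b) follows from Theorem 2(a). For the second, choose a subsequence of schedules with $C(X)/n\to\liminf_nC^*/n$ and $(\bar e,\bar w)\to(e,w)$. Since $\phi\ge1$, this limiting cost is at least $w+\lambda e$. For each $A>2w$, Eq. 12 gives $I_A\le2e$. Let $A\downarrow2w$. ∎

### A.6: Proof of Corollary 2

(a) If $s=0$, take $t=0$. Otherwise, let $\Psi(t)=E[\psi_s(z-(g+t)^+)]$. This function is continuous and nonincreasing. It is positive near $-\infty$ and negative near $+\infty$, so it has a zero $t^*$.

The function $t\mapsto E[\ell_s(z-(g+t)^+)]$ is Lipschitz, with derivative

$$-\Psi(t)+E[\psi_s(z)\mathbf 1\{g+t\le0\}]$$

almost everywhere. The second term is nonnegative and vanishes for $t>0$. The derivative is therefore nonpositive on $(0,t^*)$ if $t^*>0$, and nonnegative on $(t^*,0)$ if $t^*<0$. In all cases $S(\tilde g,s)\le S(g,s)$. Apply Proposition 1 and Theorem 1.

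(b) The proof that $S^*\le K\,C(X)$ uses neither nonnegative durations nor nonnegative allowances. Apply it with no features, durations $z_i-g(\xi_i)$ and allowances $t_i$.

(c) Couple true and estimated durations through their conditional quantiles, so that their mean absolute difference is $\Delta$. Since $\lambda\le\phi$, the cost $f$ is $H_i$-Lipschitz in $z_i$, and $\ell_s$ is $H$-Lipschitz. Marking quantities under $\hat F$ with hats, we get

$$C(\hat x)\le\hat C(\hat x)+nH\Delta\le\hat S^*+nH\Delta\le S^*+2nH\Delta .$$

Theorem 1 completes the proof. ∎

### A.7: Proof of Theorem 3

A case is *risky* with probability $\rho$ and *routine* otherwise, and its feature reveals its type. A routine case lasts 1. A risky case lasts 2 with probability $p$, which we call an overrun, and lasts 1 otherwise.

**Per-case rules.** Suppose a rule books $1+u$ for routine cases and $1+v$ for risky ones. Denote its averages by $\bar e'$ and $\bar w'$. By Eq. 3, $\bar e'\ge(1-\rho)u+\rho(v-p)$.

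If the last risky case among the first $i$ overran and was followed by $j$ routine cases, then $w_{i+1}\ge1-v-ju$. Hence

$$E[w_{i+1}]\ge p\sum_{j=0}^{i-1}\rho(1-\rho)^j(1-v-ju)\longrightarrow p\Big(1-v-\frac{1-\rho}\rho u\Big).$$

Combining the two bounds gives

$$\frac{\bar e'}\rho+\frac{\bar w'}p\ge1-p-o(1)\qquad(n\to\infty), \tag{16}$$

uniformly over bounded sets of $(u,v)$. Eq. 3 also gives $E|z-x(\xi)|\le2\bar w'+\bar e'$. Rules with bounded cost per case therefore have bounded $(u,v)$, even if they depend on $n$.

**A joint schedule.** Fix an integer $k\ge1$. Each risky case that is not already in a window opens a window consisting of itself and the next $k$ cases. Book 2 for the last risky case of each window, and 1 for every other case. Windows start on average $k+1/\rho$ cases apart. A final incomplete window does not affect long-run averages.

A case at offset $j\in\{1,\dots,k\}$ waits for all earlier overruns in its window if there is a risky case at one of the offsets $j,\dots,k$. The expected total of these waits in one window is

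$$p\sum_{j=1}^k\big(1+\rho(j-1)\big)\big(1-(1-\rho)^{k-j+1}\big)=\frac{p\rho k(k+1)}2 .$$

Here we used $\sum_{j=1}^k(1+\rho(j-1))(1-\rho)^{k-j+1}=k(1-\rho)$, which follows by induction on $k$.

All other waiting comes from the backlog left after a window's extra unit. This backlog evolves as $Y'=(Y+N-1)^+$, where $N$ counts the overruns in a window. When $E[N]<1$, squaring this recursion shows that its stationary mean is

$$\frac{E[N(N-1)]}{2(1-E[N])}.$$

This is $O(p^2)$ as $p\to0$ with $\rho k$ bounded. Conditional on its size, each backlog is borne by at most $2k+1/\rho$ cases in expectation. It therefore adds $O(p^2)$ to the average wait. Expected overtime stays bounded in $n$. The renewal-reward theorem and Eq. 3 give the long-run averages

$$e=\frac\rho{1+\rho k}-\rho p,\qquad w=\frac{p\rho^2k(k+1)}{2(1+\rho k)}+O(p^2).$$

Now let $\rho\to0$ with $p=\lambda\rho$ and $\rho k\to t>0$. Then

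$$\frac e\rho\to\frac1{1+t},\qquad\frac wp\to\frac{t^2}{2(1+t)}. \tag{17}$$

Each claim follows by fixing a sufficiently small $\rho$.

(a) By Eq. 16, every per-case rule costs at least $p(1-p)-o(1)$ per case. With $t=\sqrt3-1$, Eq. 17 gives $(w+\lambda e)/p\to\sqrt3-1$. The reciprocal is $(1+\sqrt3)/2$.

(b) By Eqs. 16 and 17, the ratio of the rule's long-run wait to $w$ is bounded below by a quantity tending to $2(t-\varepsilon)/t^2$. Take $t=2\varepsilon$.

(c) Take $A=tp$ with $t<1$. Then $b_A=2-t$ for risky cases and $b_A=1-A$ for routine cases, so $I_A=\rho(1-p)(1-t/2)$. By Eq. 17,

$$\frac e{I_A}\to1-\frac t2+O(t^2),\qquad\frac wA\to\frac t2+O(t^2).$$

If either term is multiplied by a constant below one, their sum is below one for small $t$. ∎

### A.8: Proof of Theorem 4

Put $p=n^{-2/3}$. Let $\xi$ equal $0$, $1$ and $n$ with probabilities $\frac12-p^2$, $\frac12$ and $p^2$. Let $z=1+\xi J$, where $J$ is an independent Bernoulli($p$) variable.

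First book $1+\sqrt p+n\mathbf 1\{\xi=n\}$. The increments are at most $J\mathbf 1\{\xi=1\}-\sqrt p$, so Kingman's bound gives $E[w_i]\le\sqrt p/2$. Since $np^2=\sqrt p$, Eq. 3 bounds expected total idle time by $2n\sqrt p+\sqrt p/2$. Thus

$$C^*\le3n\sqrt p=3n^{2/3}.$$

A rule of the stated form books $1+c+k\xi$, where $k=Q(J)$. For $n\ge12$, the events $\{\xi=0\}$ and $\{\xi=1,J=0\}$ each have probability at least $2/5$. Eq. 3 gives $2f\ge\sum_i|z_i-x_i|$, so the rule costs at least $n(|c|+|c+k|)/5$. If $|c|+|c+k|\ge1/10$, this is at least $n/50$.

Otherwise, cases of types 0 and 1 are booked for at most $1+1/10$, and cases of type $n$ for at most $1+(n+1)/10$. Consider the event that case $i$ is the only case of type $n$ and has $J=1$. These $n$ events are disjoint, and each has probability

$$p^3(1-p^2)^{n-1}\ge\frac1{2n^2}.$$

On the $i$th event, each of $w_{i+1},\dots,w_{n+1}$ is at least $4n/5$. The cost is therefore at least

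$$\sum_{i=1}^n\frac1{2n^2}\cdot\frac{4n}5\,(n-i+1)\ge\frac n5 .$$

In both cases the rule costs at least $n/50\ge n^{1/3}C^*/150$. ∎
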